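# Excess-Risk Optimality and Its Limits for Quantile Model Averaging over All Partially Linear Additive Structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A partially linear additive model with $p$ covariates can be specified in $2^p$ ways, because each covariate enters either linearly or with $J$ additional spline terms. Lv and Ma (2026) average quantile fits of such models and prove asymptotic optimality for the out-of-sample prediction error. That error includes the irreducible noise, and their theorem admits fewer than $n$ candidates. We prove optimality for the *excess* prediction error, with no lower bound on the oracle risk. The candidates may be all $2^p$ structures, or any data-driven subcollection containing the linear model. Our weights minimize the integrated check loss plus a slightly inflated sandwich penalty. Besides regularity of the design and the conditional density, we require $(pJ)^4=O(n^{1-\epsilon})$, $p\log(ep)=o(J)$, and a bound on the cancellation among the biases of the candidates. We verify the last condition in three settings. The restriction on $p$ is sharp up to the logarithm: for $p\asymp J$ there is a regular family of laws with bounded cancellation over which no estimator in the additive spline space matches the oracle uniformly. We also show that, for fixed $p$, the logarithmic penalty used previously can lose a factor of order $\log n$.

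*Key words and phrases:* All-subset averaging, Asymptotic optimality, Excess risk, Integrated check loss, Partially linear additive models.

## 1. Introduction

Partially linear additive models (PLAMs) let some covariates act linearly and the others through smooth functions. Which covariates belong to which group is seldom known. Penalized methods, such as those of Zhang et al. (2011) and Lian (2012), select one structure. Lv and Ma (2026) instead average several structures. They fit each by the integrated check loss of Frumento and Bottai (2016) and choose the weights by a penalized version of the same loss. Their Theorem 1 states that the resulting prediction error, divided by that of the best weights, tends to one. It follows the pattern of Lu and Su (2015) and Wang et al. (2023) for linear quantile regression.

That theorem has two limitations. The prediction error contains a noise term of constant order, so the ratio cannot distinguish between consistent predictors, however different their rates. The theorem also requires $p^{3/2}\bar\phi^{3/2}S\log n/n\to0$, where $S$ is the number of candidates and $\bar\phi$ their largest dimension. With all $2^p$ structures, this forces $p<\log_2n$.

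For the first limitation, the closest work we know is Gu et al. (2025), who prove optimality of cross-validated quantile averaging after subtracting the noise term. They need $S=o(n)$, and every average of the pseudo-true fits must have excess risk of larger order than $\bar\phi/\sqrt n$. Zhao et al. (2026) obtain a related result for a fixed number of misspecified treatment-effect models. Bias dominates variance in both results.

The second limitation has mainly been studied for least squares. Bellec (2018) and Peng (2026) give oracle inequalities for convex combinations of affine estimators. Peng (2025) shows that the all-subset averaging risk cannot be matched uniformly when regressors enter one at a time, even if they are orthogonal. Cui and Yang (2026) match a split-sample all-subset oracle in an orthogonal Gaussian setting where a positive fraction of the signals lie at the noise level.

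We address both limitations by using the fact that the nonlinear terms of a PLAM enter in blocks of growing size $J$. We make three contributions, all under the regularity and growth conditions (C1)–(C4) of Section 3.

First, we construct weights that are optimal for the excess risk over any collection of structures containing the linear model, provided that $p\log(ep)=o(J)$ and a cancellation index is $o_p(\sqrt{J/p})$. Correlated covariates and heteroscedastic errors are allowed, and the oracle risk may be dominated by variance. We prove that the index is bounded in three settings. With a bounded index and the choice $J\asymp n^{1/9}$ of Lv and Ma (2026), all $2^p$ structures are covered for $p=o(n^{1/9}/\log n)$.

Second, we show that no method can achieve this uniformly when $p\asymp J$, even if the index is bounded.

Third, we show that the weights of Lv and Ma (2026) satisfy their own notion of optimality for any $S$, but can be suboptimal in excess risk by a factor of order $\log n$ for fixed $p$.

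Section 2 defines the procedure, Section 3 states the results, Section 4 discusses implementation, and Section 5 concludes. The proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 Model and Estimation

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R\times[0,1]^p$, whose law may depend on $n$. Splines of fixed order $d\ge2$ with $N$ interior knots contain the linear functions. Let $\psi_j(x_j)\in\mathbb R^J$, with $J=N+d-2$, be a basis of a complement of the linear functions. Given known functions $b(\tau)\in\mathbb R^K$, put
$$
Z(x)=\big(1,x^\top,\psi_1(x_1)^\top,\dots,\psi_p(x_p)^\top\big)^\top,\qquad D(x,\tau)=b(\tau)\otimes Z(x)\in\mathbb R^m,
$$
where $m=K(1+p+pJ)$. The linear terms may be centered and scaled. We write $D=D(X,\tau)$ and $D_i=D(X_i,\tau)$. The $KJ$ coordinates attached to $\psi_j$ form *block* $j$.

A structure is a subset $A$ of $F=\{1,\dots,p\}$, listing the nonlinear covariates. It models the conditional quantile by $D^\top\zeta$ with $\zeta\in V_A$, where $V_A$ consists of the vectors whose blocks outside $A$ vanish. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, let
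$$
R(\zeta)=E\int_0^1\rho_\tau(Y-D^\top\zeta)\,d\tau,\qquad R_n(\zeta)=\frac1n\sum_{i=1}^n\int_0^1\rho_\tau(Y_i-D_i^\top\zeta)\,d\tau .
$$
Let $\zeta_A$ and $\hat\zeta_A$ minimize $R$ and $R_n$ over $V_A$. The $\hat\zeta_A$ are the candidate estimators of Lv and Ma (2026). Write $\zeta^*=\zeta_F$. No model, including the largest, is assumed correct.

For a collection $\mathcal M$ of structures, $\mathbb W(\mathcal M)$ is the set of probability vectors $w=(w_A)$ supported on $\mathcal M$. For any family $(x_A)$ we write $x_w=\sum_Aw_Ax_A$. The out-of-sample average quantile prediction error is $\mathrm{OAQPE}_n(w)=R(\hat\zeta_w)$. We study the excess error
$$
\mathcal E_n(w)=R(\hat\zeta_w)-R(\zeta^*)\ge0 .
$$

**Remark 1.** Adding the same nonnegative constant to the numerator and denominator of a ratio moves it towards one. Optimality for $\mathcal E_n$ therefore implies optimality for $\mathrm{OAQPE}_n$. It also implies optimality for the excess over the true conditional quantile function, the analogue of the criterion in Gu et al. (2025).

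### 2.2 Weight-Choosing Criterion

Lv and Ma (2026) minimize
$$
R_n(\hat\zeta_w)+n^{-1}\lambda_n\phi_w, \tag{2.1}
$$
where $\phi_A=1+p+(J+1)|A|$ in our notation. They use $\lambda_n=\log(n)/2$ in their numerical work. We change only the penalty.

Define the score $s_i(\zeta)=\int_0^1\{\tau-I(Y_i<D_i^\top\zeta)\}D_i\,d\tau$, and let $h=n^{-1/8}$. From the largest model compute
$$
\hat\Omega=\frac1n\sum_{i=1}^ns_i(\hat\zeta_F)s_i(\hat\zeta_F)^\top,\qquad
\hat H=\frac1{2nh}\sum_{i=1}^n\int_0^1I(|Y_i-D_i^\top\hat\zeta_F|\le h)D_iD_i^\top d\tau .
$$
Let $\hat H_A$ and $\hat\Omega_A$ be the principal submatrices belonging to $V_A$, and set
$$
\hat t_A=\operatorname{tr}(\hat H_A^{-1}\hat\Omega_A)-\operatorname{tr}(\hat H_\emptyset^{-1}\hat\Omega_\emptyset),\qquad \eta=\Big\{\frac{\log(ep)}{pJ}\Big\}^{1/4}.
$$
Our weight vector $\hat w$ minimizes
$$
\mathcal Q_n(w)=R_n(\hat\zeta_w)+n^{-1}(1+\eta)\,\hat t_w,\qquad w\in\mathbb W(\mathcal M). \tag{2.2}
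$$

**Remark 2.** The ingredients of (2.2) are classical. The trace is the correction of Takeuchi (1976), and it enters linearly in the weights as in Hansen (2007). The matrix $\hat H$ is an integrated version of the estimator of Powell (1991). Inflating an unbiased penalty to suppress blocks of pure noise comes from blockwise Stein estimation (Cai, 1999; Cavalier and Tsybakov, 2001). There the blocks are orthogonal and can be treated separately, which is not possible here.

## 3. Theoretical results

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $c,C$ for positive constants not depending on $n$. Let $f(\cdot\mid X)$ be the conditional density of $Y$, and define
$$
H(\zeta)=E\int_0^1f(D^\top\zeta\mid X)DD^\top d\tau,\qquad H=H(\zeta^*),\qquad\Omega=\operatorname{Cov}\{s_1(\zeta^*)\}.
$$
Let $\theta_j\in\mathbb R^m$ be block $j$ of $\zeta^*$, padded with zeros. Put $\theta_U=\sum_{j\in U}\theta_j$ and $\theta=\theta_F$.

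Let $\pi_j=\pi_j(w)=\sum_{A\ni j}w_A$ be the total weight of the structures in which covariate $j$ is nonlinear. Let $\beta_A=\sqrt{n/J}\,(\zeta_A-\zeta^*)$ be the bias of structure $A$, in units of the estimation error of one block. The *cancellation index* is
$$
\Gamma_n(\mathcal M)=\sup_{w\in\mathbb W(\mathcal M)}\frac{\sum_Aw_A\|\beta_A\|}{1+\|\beta_w\|^2+\|\pi(w)\|^2}.
$$
It is large only if some average has small bias because large individual biases cancel. Its value for all $2^p$ structures is denoted by $\Gamma_n$, so $\Gamma_n(\mathcal M)\le\Gamma_n$. We use the following conditions.

**(C1)** $E|Y|<\infty$, $\|Z(X)\|^2\le Cm$ almost surely, and $\|E\{Z(X)Z(X)^\top\}\|\le C$. The basis $b$ is fixed and $\int_0^1\|b\|^3d\tau<\infty$.

**(C2)** $f(y\mid X)$ is bounded by $C$ and is $C$-Lipschitz in $y$.

**(C3)** The $\zeta_A$ exist, $\Omega\succeq cI$, and $H(\zeta)\succeq cI$ on every segment joining $\zeta^*$ to a $\zeta_A$.

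**(C4)** $J\to\infty$, and $m^4=O(n^{1-\epsilon})$ for some $\epsilon>0$.

**(C5)** $p\log(ep)=o(J)$ and $p\,\Gamma_n(\mathcal M)^2=o_p(J)$.

Conditions (C1)–(C3) are of the same kind as those of Lv and Ma (2026), and (C1) admits the three bases $b$ that they use. Our eigenvalue bounds are somewhat stronger than theirs: they concern the largest model, hold along segments, and do not drift with $n$. Condition (C4) is stronger than their growth condition when $S$ is small, but does not involve $S$. If $\Gamma_n$ is bounded, (C5) reduces to its first part.

We begin with a bound that does not use (C5).

**Proposition 1.** *Assume (C1)–(C3) and $m^2\log^4n=o(n)$. Let $\mathcal M$ be any collection, possibly data-dependent. Let $\tilde w$ minimize $R_n(\hat\zeta_w)+\mathrm{pen}(w)$ over $\mathbb W(\mathcal M)$, where $\sup_{w\in\mathbb W(\mathcal M)}|\mathrm{pen}(w)|=O_p(a_n)$. Then*
$$
\mathcal E_n(\tilde w)\le\Big(1+\frac C{\log n}\Big)\inf_{w\in\mathbb W(\mathcal M)}\mathcal E_n(w)+O_p\Big(\frac{m\log^3n}n+a_n\Big).
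$$

**Remark 3.** A bounded density gives $R(\zeta^*)\ge c$. Under these conditions and $\lambda_n\bar\phi=o(n)$, the conclusion of Theorem 1 of Lv and Ma (2026) thus holds with no restriction on $S$. Under (C4), the remainder is $o_p(n^{-1/2})$ both for (2.2) and for (2.1) with $\lambda_n=O(\log n)$. This covers the bias-dominated range treated in earlier work. The main theorem also covers oracle risks of order $m/n$ and smaller.

**Theorem 1.** *Let $\mathcal M$ be any collection of structures, possibly data-dependent, that contains $\emptyset$. Under (C1)–(C5), the minimizer $\hat w$ of (2.2) satisfies*
$$
\frac{\mathcal E_n(\hat w)}{\inf_{w\in\mathbb W(\mathcal M)}\mathcal E_n(w)}=1+o_p(1).
$$

**Remark 4.** The oracle in the denominator uses the full-sample fits and knows their realized errors. Its risk may be as small as order $p/n$, as happens when $\theta=0$. No minimal signal strength is assumed.

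We next give sufficient conditions for a bounded index. Let $\|\theta_j\|_\infty$ be the smallest number such that $|D(x,\tau)^\top\theta_j|\le\|\theta_j\|_\infty\|b(\tau)\|$ for all $x$ and $\tau$.

**Proposition 2.** *Under (C1)–(C3), each of the following implies $\Gamma_n=O(1)$.*

*(a) There is a nonnegative matrix $\alpha=(\alpha_{jl})$ with $\|\alpha\|\le1/2$ such that, for every $A$ and $j\in A$, block $j$ of $\zeta_A-\zeta^*$ has norm at most $\sum_{l\notin A}\alpha_{jl}\|\theta_l\|$.*

*(b) For fixed $k$ and $M$, at most $k$ of the norms $\|\theta_j\|$ exceed $M\sqrt{J/n}$, and $\sum_j\|\theta_j\|_\infty\le c_0$. Here $c_0>0$ depends only on the constants in (C1)–(C3).*

*(c) With $T=\{j:\theta_j\neq0\}$, we have $\|\zeta_w-\zeta^*\|\ge c\|\theta\|$ for every $w$ supported on structures that do not contain $T$.*

*Condition (a) holds with $\alpha=0$ if $b_1\equiv1$ and $Y=\sum_jg_j(X_j)+\varepsilon$, where the $g_j$ lie in the spline spaces and the $p$ covariates and $\varepsilon$ are independent.*

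**Remark 5.** Part (a) allows any number of nonlinear effects of any size under weak dependence. Part (b) allows any dependence compatible with (C1)–(C3), and any number of effects at the noise level, where bias and variance balance. Part (c) is a separation condition on underfitted models, similar to that of Zhang and Liu (2023).

The restriction on $p$ cannot be weakened by more than its logarithm. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Take $b(\tau)=(1,\Phi^{-1}(\tau))^\top$, equally spaced knots, and the collection $\mathcal M$ of all $2^p$ structures. Assume (C4) and $p\asymp J$. There are a constant $c>0$ and families $\mathcal P_n$ of laws, satisfying (C1)–(C3) and $\Gamma_n\le C$ with common constants for large $n$, such that*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\zeta}\ \sup_{P\in\mathcal P_n}P\Big\{R(\tilde\zeta)-R(\zeta^*)\ge(1+c)\inf_{w\in\mathbb W(\mathcal M)}\mathcal E_n(w)\Big\}>0 .
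$$
*The infimum is over all estimators with values in $\mathbb R^m$, including all data-driven model averages.*

**Remark 6.** In this family only one covariate has an appreciable nonlinear effect, and others act as proxies for its spline terms. The oracle gives a small weight to a set of proxies chosen according to the signs of the estimation errors. When $p\asymp J$, this removes a fixed fraction of those errors.

Finally, the change of penalty is needed.

**Proposition 3.** *Assume (C1)–(C4), let $p$ be fixed, and let $\emptyset,F\in\mathcal M$. Let $\tilde w$ minimize (2.1) with $\lambda_n=\log(n)/2$. There is $c_1>0$ with the following property. If $c_2J\log n\le n\|\theta\|^2\le c_1J\log n$ for some $c_2>0$, then with probability tending to one*
$$
\tilde w_\emptyset=1\qquad\text{and}\qquad\mathcal E_n(\tilde w)\ge c\log n\inf_{w\in\mathbb W(\mathcal M)}\mathcal E_n(w).
$$

In this setting $\sum_j\|\theta_j\|_\infty\le C\sqrt m\|\theta\|\to0$. Proposition 2(b) applies with $k=p$, so the ratio for $\hat w$ tends to one.

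## 4. Implementation details

### 4.1 Tuning parameters

The quantities $h$ and $\eta$ are explicit, and the proofs are unchanged if either is multiplied by a positive constant. The matrices $\hat H$ and $\hat\Omega$ are computed once. The probability that $\hat H$ is singular tends to zero, and a generalized inverse may be used in that event. Criterion (2.2) is convex in $w$ and needs no sample splitting.

### 4.2 Building the candidates

Fitting $2^p$ models is feasible only for small $p$. Strategies A and B of Lv and Ma (2026) build shorter lists from a ranking of the covariates estimated on the same data. Under its conditions, Theorem 1 covers these random lists once the linear model is added. The benchmark is then the best average over the list.

## 5. Concluding Remarks

Under (C1)–(C4) and a bounded cancellation index, the best average of all PLAM structures can be matched in excess risk when $p\log(ep)=o(J)$. It cannot be matched uniformly when $p\asymp J$. We have not settled the range $J/\log J\lesssim p\ll J$. Nor do we show that the condition on $\Gamma_n$ is necessary, and without it our general guarantee is Proposition 1. Relaxing (C4), letting $K$ grow, and studying the procedure numerically are left for future work.

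## Supplementary Material

### S1. Notation and technical lemmas

We abbreviate "with probability approaching one" as w.p.a.1. Orders involving $A$ or $w$ are uniform in them. The symbol $\delta$ denotes a deterministic sequence that is $O(n^{-c})$ for some $c>0$. It may change from line to line, and so absorbs constants and powers of $\log n$. Under (C4), $m^2/\sqrt n\le\delta$. Conditions (C1)–(C3) are assumed throughout.

Reparametrize by $u=\sqrt nH^{1/2}(\zeta-\zeta^*)$, and let $r_A$ and $\hat u_A$ correspond to $\zeta_A$ and $\hat\zeta_A$. Define
$$
\Psi(u)=n\{R(\zeta)-R(\zeta^*)\},\qquad\Psi_n(u)=n\{R_n(\zeta)-R_n(\zeta^*)\},
$$
$$
\xi(u)=n^{-1/2}H^{-1/2}\sum_{i=1}^n\{s_i(\zeta)-Es_i(\zeta)\}.
$$
Thus $n\mathcal E_n(w)=\Psi(\hat u_w)$. Let $P_A$ be the orthogonal projection onto $H^{1/2}V_A$, and let $Q_A=P_A-P_\emptyset$, a projection of rank $KJ|A|$. Put $\Lambda=H^{-1/2}\Omega H^{-1/2}$.

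By (C1), $|D^\top v|\le C\sqrt m\|b\|\|v\|$ and $E(D^\top v)^2\le C\|b\|^2\|v\|^2$. Hence the eigenvalues of $H$, $\Omega$ and $\Lambda$ lie in $[c,C]$. Since $\nabla R=-Es_1$ and $\nabla^2R=H(\cdot)$, condition (C2) gives, with $\kappa=\sqrt{m/n}$,
$$
\nabla\Psi(0)=0,\qquad\nabla^2\Psi(0)=I,\qquad\|\nabla^2\Psi(u)-\nabla^2\Psi(u')\|\le C\kappa\|u-u'\|. \tag{S.1}
$$
The function $\Psi_n$ is convex with subgradient $\nabla\Psi-\xi$, so
$$
\Psi_n(u+v)-\Psi_n(u)=\int_0^1\langle(\nabla\Psi-\xi)(u+tv),v\rangle\,dt. \tag{S.2}
$$

Let $\varrho=\sqrt m\log^2n$. Call $u$ *near* if $\|u\|\le\varrho$, and *far* otherwise. If $m^2\log^4n=o(n)$, then $\kappa\varrho\to0$, and (S.1) and convexity give
$$
\Psi(u)=\{1+o(1)\}\|u\|^2/2\quad(u\text{ near}),\qquad\Psi(u)\ge\varrho\|u\|/3\quad(u\text{ far}). \tag{S.3}
$$

We use four published results.

**(F1)** (Chernozhukov et al., 2014, Corollary 5.1.) Let $\mathcal F$ be a pointwise measurable class of functions bounded by $B$, with second moments at most $\sigma^2\le B^2$. Suppose its $L_2(Q)$ covering numbers at radius $\epsilon B$ are at most $(a/\epsilon)^v$ for all finitely supported $Q$ and $0<\epsilon\le1$, where $a\ge e$ and $v\ge1$. With $L=\log(aB/\sigma)$,
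$$
E\sup_{g\in\mathcal F}\Big|n^{-1/2}\sum_i\{g(Y_i,X_i)-Eg\}\Big|\le C\big(\sigma\sqrt{vL}+vBL/\sqrt n\big).
$$

**(F2)** (Zhai, 2018.) Consider $n^{-1/2}$ times a sum of $n$ i.i.d. centered vectors in $\mathbb R^m$ with norms at most $B$. Its 2-Wasserstein distance from the centered Gaussian law with the same covariance is at most $CB\sqrt m(1+\log n)/\sqrt n$.

**(F3)** (Hanson–Wright inequality; Rudelson and Vershynin, 2013.) If $G\sim N(0,\Lambda)$ and $\|\Lambda\|\le C$, then for any square matrix $M$, with probability at least $1-2e^{-x}$,
$$
|G^\top MG-\operatorname{tr}(M\Lambda)|\le C(\|M\|_F\sqrt x+\|M\|x).
$$

**(F4)** (van Trees inequality; Gill and Levit, 1995.) Consider a smooth one-parameter family with Fisher information at most $\mathcal I$ on $[-M,M]$. Under the prior density $M^{-1}\cos^2\{\pi a/(2M)\}$, every estimator has Bayes squared error at least $(\mathcal I+\pi^2/M^2)^{-1}$.

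**Lemma 1.** *(i) If $m^2\log^4n=o(n)$, then $\sup_u\|\xi(u)\|\le\sqrt m\log n$ w.p.a.1.*

*(ii) Under (C4), on a possibly enlarged probability space there is $G\sim N(0,\Lambda)$ such that, w.p.a.1, $\|\xi(u)-G\|\le\delta(1+\|u\|/\sqrt m)$ for all $u$.*

*Proof.* Let $\Delta(r)=\sup_{\|u\|\le r}\|\xi(u)-\xi(0)\|$ for $1\le r\le\infty$. For fixed $\tau$, consider the functions
$$
\{I(Y<D^\top\zeta)-I(Y<D^\top\zeta^*)\}Z(X)^\top v,\qquad\|u\|\le r,\ \|v\|\le1.
$$
They are bounded by $C\sqrt m$. Half-spaces have VC dimension $O(m)$, so the covering numbers are at most $(C/\epsilon)^{Cm}$. By (C2), the second moments are at most $C\min\{1,\kappa r(1+\|b(\tau)\|)\}$. Apply (F1), multiply by $\|b(\tau)\|$, and integrate over $\tau$. This gives
$$
E\Delta(r)\le C\{m\min(1,\kappa r)\log n\}^{1/2}+Cm^{3/2}n^{-1/2}\log n .
$$
Since $E\|\xi(0)\|^2\le Cm$, part (i) follows from Markov's inequality with $r=\infty$.

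Under (C4), the display gives $E\Delta(2^i\sqrt m)\le2^{i/2}\delta$ for all $i\ge0$. Hence $\sum_i2^{-i}\Delta(2^i\sqrt m)\le\delta$ w.p.a.1, which yields $\|\xi(u)-\xi(0)\|\le\delta(1+\|u\|/\sqrt m)$ for all $u$. Finally $\|s_i\|\le C\sqrt m$, so (F2) provides $G$ with $E\|\xi(0)-G\|\le\delta$. ∎

**Lemma 2.** *(i) $\|\theta_{A^c}\|\le\|\zeta_A-\zeta^*\|\le C\|\theta_{A^c}\|$.*

*(ii) Under (C4), w.p.a.1 and for all $A$, we have $\|\hat u_A-r_A\|\le C\sqrt m\log n$ and*
$$
\hat u_A=r_A+P_AG+e_A,\qquad\|e_A\|\le\delta(1+\|r_A\|/\sqrt m).
$$

*Proof.* (i) The lower bound holds because $\zeta_A$ vanishes on the blocks in $A^c$. Since $\zeta^*-\theta_{A^c}\in V_A$, conditions (C2) and (C3) give
$$
c\|\zeta_A-\zeta^*\|^2\le R(\zeta_A)-R(\zeta^*)\le R(\zeta^*-\theta_{A^c})-R(\zeta^*)\le C\|\theta_{A^c}\|^2.
$$

(ii) We use the convexity argument familiar from Pollard (1991). The vector $\hat y=\hat u_A-r_A$ minimizes $\Psi_n(r_A+y)$ over the range of $P_A$, and $P_A\nabla\Psi(r_A)=0$. For $y$ in this range with $\|y\|\le\varrho$, we get from (C3), (S.1), (S.2) and Lemma 1(i) that
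$$
\Psi_n(r_A+y)-\Psi_n(r_A)\ge c\|y\|^2-\sqrt m\log n\,\|y\|.
$$
By convexity, $\|\hat y\|\le C\sqrt m\log n$. The same bound holds for $\|P_AG\|$ w.p.a.1.

For $y$ on the segment joining $P_AG$ and $\hat y$, (S.1) and Lemma 1(ii) give
$$
\|P_A(\nabla\Psi-\xi)(r_A+y)-(y-P_AG)\|\le C\kappa(\|r_A\|+\|y\|)\|y\|+\delta\Big(1+\frac{\|r_A+y\|}{\sqrt m}\Big).
$$
The right side is at most $\delta_A:=\delta(1+\|r_A\|/\sqrt m)$. Applying (S.2) along the segment, with $e_A=\hat y-P_AG$, gives $0\ge\|e_A\|^2/2-\delta_A\|e_A\|$. ∎

**Lemma 3.** *Let $t_A=\operatorname{tr}(Q_A\Lambda)$, so that $t_A\asymp J|A|$. Under (C4), $|\hat t_A-t_A|=o_p(\eta)J|A|$.*

*Proof.* Put $e_0=n^{-1/4}$. By Lemma 2, w.p.a.1 we have $|D_i^\top(\hat\zeta_F-\zeta^*)|\le e_0\|b(\tau)\|$ for all $i$ and $\tau$. For $a\ge0$ and real $e$, define
$$
T(a,e)=\frac1n\sum_i\int_0^1I\{|Y_i-D_i^\top\zeta^*|\le a+e\|b(\tau)\|\}D_iD_i^\top d\tau .
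$$
By (C2), $\|ET(a,e)-2aH\|\le C(a^2+|e|)$. Each summand has Frobenius norm at most $Cm$, so $\|T(a,e)-ET(a,e)\|=O_p(m/\sqrt n)=O_p(e_0)$. Since $T(h,-e_0)\preceq2h\hat H\preceq T(h,e_0)$, we get $\|\hat H-H\|=O_p(n^{-1/8})$.

By Jensen's inequality, for every unit vector $v$,
$$
\frac1n\sum_i[v^\top\{s_i(\hat\zeta_F)-s_i(\zeta^*)\}]^2\le\|T(0,e_0)\|=O_p(e_0).
$$
Also $\|n^{-1}\sum_is_i(\zeta^*)s_i(\zeta^*)^\top-\Omega\|=O_p(m/\sqrt n)$. Hence $\|\hat\Omega-\Omega\|=O_p(n^{-1/8})$.

Let $M_A=H_A^{-1}-H_\emptyset^{-1}$, with both inverses padded by zeros, and define $\hat M_A$ in the same way. Then $M_A=H^{-1/2}Q_AH^{-1/2}$, $t_A=\operatorname{tr}(M_A\Omega)$ and $\hat t_A=\operatorname{tr}(\hat M_A\hat\Omega)$. Both $M_A$ and $\hat M_A$ have rank $KJ|A|$. Thus $\hat M_A\hat\Omega-M_A\Omega$ has rank at most $2KJ|A|$ and norm $O_p(n^{-1/8})$. Finally, $\eta\ge m^{-1/4}\ge cn^{-1/16}$. ∎

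Write $v(w)=\operatorname{tr}(P_w\Lambda P_w)$ and $\bar r(w)=\sum_Aw_A\|r_A\|$. Note that $\sum_Aw_A|A|=\|\pi\|_1$.

**Lemma 4.** *(i) $\|Q_w\|\le C\|\pi\|$ and $v(w)\asymp p+J\|\pi\|^2$.*

*(ii) $\|P_wG\|^2=v(w)+O_p[\{p\,v(w)\}^{1/2}]$, and $|\langle G,r_w\rangle|+|\langle P_wG,r_w\rangle|=O_p(\sqrt p)\,\bar r(w)$.*

*(iii) If $\log(ep)\le J$, then $|G^\top Q_AG-t_A|=O_p[\{J\log(ep)\}^{1/2}]\,|A|$.*

*Proof.* (i) If $x$ is supported on the nonlinear blocks, then
$$
\|(I-P_\emptyset)H^{1/2}x\|^2=\min_{x_0\in V_\emptyset}\|H^{1/2}(x+x_0)\|^2\asymp\|x\|^2.
$$
Let the columns of $U_j$ be an orthonormal basis of the image of block $j$ under $(I-P_\emptyset)H^{1/2}$, and let $U_A=(U_j)_{j\in A}$. By the display, the eigenvalues of $U_A^\top U_A$ lie in $[c,C]$. Therefore $Q_A=U_A(U_A^\top U_A)^{-1}U_A^\top$ lies between two constant multiples of $\sum_{j\in A}U_jU_j^\top$. Averaging gives
$$
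c\sum_j\pi_jU_jU_j^\top\preceq Q_w\preceq C\sum_j\pi_jU_jU_j^\top .
$$
The ordered nonzero eigenvalues of $Q_w$ are thus comparable to the nonzero $\pi_j$, each repeated $KJ$ times. Since $v(w)\asymp\operatorname{tr}P_w^2=K(1+p)+\operatorname{tr}Q_w^2$, part (i) follows.

(ii) By (F3) and a union bound over the $4^p$ pairs $(A,B)$,
$$
|G^\top P_AP_BG-\operatorname{tr}(P_AP_B\Lambda)|=O_p(\sqrt p\,\|P_AP_B\|_F+p).
$$
Average with weights $w_Aw_B$, and use $\sum_{A,B}w_Aw_B\|P_AP_B\|_F^2=\operatorname{tr}P_w^2$ and $p\le Cv(w)$. This proves the first claim. The Gaussian tail bound over the same pairs gives $|\langle P_BG,r_A\rangle|=O_p(\sqrt p)\|r_A\|$. As $P_F=I$, the second claim follows by averaging.

(iii) Apply (F3) with $x=L|A|\log(ep)$. The failure probabilities sum to at most $2\sum_{a\ge1}p^a(ep)^{-La}$, which tends to zero as $L\to\infty$, uniformly in $p$. ∎

The last lemma treats nearly linear truths. Put
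$$
\nu=(I-P_\emptyset)r_\emptyset,\qquad y=G-\nu,\qquad d_A=\hat u_A-\hat u_\emptyset .
$$

**Lemma 5.** *Assume (C4), $\log(ep)\le J$ and $n\|\theta\|^2\le J\log n$. Then, w.p.a.1, every $\hat u_w$ is near, and*
$$
\hat u_w=P_\emptyset G+\nu+Q_wy+O(\delta), \tag{S.4}
$$
$$
\Psi_n(\hat u_w)-\Psi_n(\hat u_\emptyset)=\tfrac12\|d_w\|^2-y^\top Q_wy+O(\delta\sqrt J\,\|\pi\|_1). \tag{S.5}
$$

*Proof.* By Lemma 2, $\|r_A\|^2\le CJ\log n$, $\|e_A\|\le\delta$, and all $\hat u_A$ are near. From $P_A\nabla\Psi(r_A)=0$ and (S.1), we get $\|P_Ar_A\|\le C\kappa\|r_A\|^2\le\delta$. Since $r_A-r_\emptyset$ lies in the range of $P_A$, we also have $(I-P_A)r_A=\nu-Q_A\nu$. This proves (S.4).

For near $u$, $(\nabla\Psi-\xi)(u)=u-G+O(\delta)$. Also $\hat u_\emptyset-G=-(I-P_\emptyset)y+O(\delta)$. By (S.2), the left side of (S.5) equals
$$
\tfrac12\|d_w\|^2-\langle(I-P_\emptyset)y,d_w\rangle+O(\delta\|d_w\|).
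$$
Now $d_\emptyset=0$. For $A\ne\emptyset$, the vector $d_A=Q_Ay+O(\delta)$ lies in the range of $P_A$, so
$$
\langle(I-P_\emptyset)y,d_A\rangle=\langle Q_Ay,d_A\rangle=y^\top Q_Ay+O(\delta\|Q_Ay\|).
$$
By Lemma 4(iii), $\|Q_Ay\|+\|d_A\|\le C|A|\sqrt{J\log n}$ w.p.a.1. Averaging proves (S.5). ∎

### S2. Proof of Proposition 1

By (S.2) and Lemma 1(i), w.p.a.1 we have $|\Psi_n(u)-\Psi(u)|\le\sqrt m\log n\,\|u\|$ for all $u$. By (S.3),
$$
|\Psi_n(u)-\Psi(u)|\le\begin{cases}m\log^3n,&u\text{ near},\\3\Psi(u)/\log n,&u\text{ far}.\end{cases} \tag{S.6}
$$
Insert this on both sides of $\Psi_n(\hat u_{\tilde w})\le\Psi_n(\hat u_w)+O_p(na_n)$ and take the infimum over $w$. ∎

### S3. Proof of Theorem 1

Condition (C5) gives $\eta\sqrt p\to0$ and $\sqrt{J\log(ep)}=o(\eta J)$. By Lemmas 3 and 4(iii), w.p.a.1 and for all $w$,
$$
c\,\eta J\|\pi\|_1\le(1+\eta)\hat t_w-G^\top Q_wG\le C\eta J\|\pi\|_1. \tag{S.7}
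$$
Every subsequence has a further subsequence along which $n\|\theta\|^2/J$ is bounded away from zero or tends to zero. It suffices to treat these two cases.

**Case 1: $n\|\theta\|^2\ge cJ$.** Put $\mathcal R(w)=\|r_w\|^2+v(w)$. We first show that
$$
\mathcal R(w)\ge cJ\quad\text{for all }w. \tag{S.8}
$$
Block $j$ of $\zeta_w$ involves only the structures containing $j$. By the Cauchy–Schwarz inequality and Lemma 2(i), the nonlinear part of $\zeta_w$ has squared norm at most $C(\max_j\pi_j)\|\theta\|^2$. If $\max_j\pi_j$ is below a small constant, then $\|\zeta_w-\zeta^*\|\ge\|\theta\|/2$. Otherwise $v(w)\ge cJ$ by Lemma 4(i). This proves (S.8).

By (S.8), Lemma 4(i) and (C5), uniformly on $\mathbb W(\mathcal M)$,
$$
\begin{aligned}
\sqrt p\,\bar r(w)&\le C\,\Gamma_n(\mathcal M)\sqrt{p/J}\,\{J+\mathcal R(w)\}=o_p\{\mathcal R(w)\},\\
\eta J\|\pi\|_1&\le C\eta\sqrt p\,\{J\mathcal R(w)\}^{1/2}=o\{\mathcal R(w)\}.
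\end{aligned} \tag{S.9}
$$
Define $\mathcal C(w)=\Psi_n(\hat u_w)+(1+\eta)\hat t_w+\|P_\emptyset G\|^2$. It differs from $n\mathcal Q_n(w)$ by a term free of $w$. We claim that, uniformly on $\mathbb W(\mathcal M)$,
$$
\mathcal C(w)=\{1+o_p(1)\}\Psi(\hat u_w). \tag{S.10}
$$

If $\hat u_w$ is far, then $\Psi(\hat u_w)\ge m\log^4n/3$, while the last two terms of $\mathcal C(w)$ are $O_p(m)$. So (S.10) follows from (S.6).

Suppose $\hat u_w$ is near. Lemma 2 gives $\|r_w\|\le C\varrho$, hence $\mathcal R(w)\le C\varrho^2$. By Lemma 2 and (S.9), $\|e_w\|\le\delta\{1+\mathcal R(w)/\sqrt m\}$. Since $\sqrt m\le CJ\le C\mathcal R(w)$, we obtain w.p.a.1
$$
\|e_w\|\le\delta\,\mathcal R(w)^{1/2},\qquad|\langle G,e_w\rangle|\le\delta\,\mathcal R(w).
$$
Lemma 4(ii), (S.9) and $p=o(J)$ give $\|r_w+P_wG\|^2=\{1+o_p(1)\}\mathcal R(w)$. Hence $2\Psi(\hat u_w)=\{1+o_p(1)\}\mathcal R(w)$ by (S.3).

For near $u$, (S.2) and Lemma 1(ii) give $\Psi_n(u)=\Psi(u)-\langle G,u\rangle+O(\delta\|u\|)$. Therefore
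$$
\mathcal C(w)-\Psi(\hat u_w)=\{(1+\eta)\hat t_w-G^\top Q_wG\}-\langle G,r_w\rangle-\langle G,e_w\rangle+O(\delta\|\hat u_w\|).
$$
Each term is $o_p\{\mathcal R(w)\}$, by (S.7), (S.9), Lemma 4(ii) and the bounds above. This proves (S.10). As $\hat w$ minimizes $\mathcal C$, the theorem follows in this case.

**Case 2: $n\|\theta\|^2=o(J)$.** Lemma 5 applies, and $\|\nu\|^2=o(J)$. Put $\ell^2=\|P_\emptyset G\|^2+\|\nu\|^2$. The first term lies between two constant multiples of a $\chi^2_{K(1+p)}$ variable, so
$$
\ell^2=o_p(J),\qquad p+\|\nu\|^2=O_p(\ell^2),\qquad\|\hat u_\emptyset\|=\{1+o_p(1)\}\ell .
$$
The union bounds used in Lemma 4(ii) and (iii), applied to Gaussian linear forms, give
$$
|\langle G,Q_A\nu\rangle|=O_p(1)\,\|Q_A\nu\|\min\{p,\,|A|\log(ep)\}^{1/2}. \tag{S.11}
$$

We also note that, for any random weight vector $w$,
$$
\|d_w\|^2=o_p(J)\quad\Longrightarrow\quad\|Q_w\|=o_p(1). \tag{S.12}
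$$
Indeed, (S.4) gives $\|P_wG\|\le\|P_\emptyset G\|+\|d_w\|+\|\nu\|+\delta=o_p(\sqrt J)$. By Lemma 4(ii), $v(w)\le2\|P_wG\|^2+O_p(p)=o_p(J)$. Now apply Lemma 4(i).

*The selected weights.* By (S.11), $\langle G,Q_w\nu\rangle=o_p(\eta J)\|\pi\|_1$. This term and the remainder in (S.5) are absorbed by the lower bound in (S.7). Hence, w.p.a.1 and for all $w$,
$$
\Psi_n(\hat u_w)+(1+\eta)\hat t_w-\Psi_n(\hat u_\emptyset)\ge\tfrac12\|d_w\|^2-\nu^\top Q_w\nu .
$$
At $\hat w$ the left side is nonpositive, because $\emptyset\in\mathcal M$ and $\hat t_\emptyset=0$. Thus $\|d_{\hat w}\|^2\le2\|Q_{\hat w}\|\|\nu\|^2$. Since $\|Q_{\hat w}\|\le1$, this is $o(J)$, and (S.12) then improves it to $o_p(1)\|\nu\|^2$. Consequently $\|\hat u_{\hat w}\|\le\{1+o_p(1)\}\ell$.

*The oracle.* Let $w$ minimize $\|\hat u_w\|$ over $\mathbb W(\mathcal M)$. Then $\|d_w\|\le2\|\hat u_\emptyset\|$, so $\|Q_w\|=o_p(1)$ by (S.12). By (S.11) and Jensen's inequality, $|\langle G,Q_w\nu\rangle|=O_p(\sqrt p)(\nu^\top Q_w\nu)^{1/2}=o_p(\ell^2)$. Since $P_\emptyset G$ is orthogonal to $\nu$ and $Q_wy$,
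$$
\|P_\emptyset G+\nu+Q_wy\|^2\ge\ell^2+2\langle G,Q_w\nu\rangle-2\nu^\top Q_w\nu=\{1-o_p(1)\}\ell^2 .
$$
By (S.4), $\|\hat u_w\|\ge\{1-o_p(1)\}\ell$. All averages are near, so (S.3) completes the proof. ∎

### S4. Proof of Proposition 2

Put $\vartheta_j=\sqrt{n/J}\,\theta_j$ and $\mathcal D=1+\|\beta_w\|^2+\|\pi\|^2$. By Lemma 2(i), $\|\vartheta_{A^c}\|\le\|\beta_A\|\le C\|\vartheta_{A^c}\|$. We must show that $\sum_Aw_A\|\beta_A\|\le C\mathcal D$.

**(a)** Let $x_j=(1-\pi_j)\|\vartheta_j\|$. Block $j$ of $\beta_A$ equals $-\vartheta_j$ when $j\notin A$. Hence block $j$ of $\beta_w$ has norm at least $x_j-(\alpha x)_j$, and so $\|x\|\le2\|\beta_w\|$.

Let $U=\{j:\|\vartheta_j\|>1\}$. Since $\min(\|\vartheta_j\|,1)\le x_j+\pi_j$, we have $|U|+\|\vartheta_{U^c}\|^2\le8\mathcal D$. Therefore
$$
\sum_Aw_A\|\vartheta_{A^c}\|\le\sum_{j\in U}x_j+\|\vartheta_{U^c}\|\le|U|^{1/2}\|x\|+\|\vartheta_{U^c}\|\le C\mathcal D .
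$$

For the independent model, take a function in structure $A$, and let $q_j(X_j,\tau)$ be its component for $j\in A$. Replace each $q_j-g_j$ by its mean over $X_j$. The new function is in the same structure, and by independence and Jensen's inequality its risk is no larger. The minimizer is unique by (C3), so block $j$ of $\zeta_A$ is that of $g_j$ whenever $j\in A$. This includes $A=F$, so we may take $\alpha=0$.

**(b)** We first show that, for small $c_0$,
$$
-\vartheta_U^\top H\beta_A\ge c\|\beta_A\|^2\qquad\text{whenever }A^c\subseteq U. \tag{S.13}
$$
Let $\Delta=\zeta_A-\zeta^*$ and $\bar H=\int_0^1H(\zeta^*+t\Delta)\,dt$. The gradient $\nabla R(\zeta_A)=\bar H\Delta$ is orthogonal to $V_A$, which contains $\Delta+\theta_U$. Thus $-\theta_U^\top\bar H\Delta=\Delta^\top\bar H\Delta\ge c\|\Delta\|^2$. Moreover,
$$
|\theta_U^\top(\bar H-H)\Delta|\le CE\int_0^1|D^\top\theta_U|(D^\top\Delta)^2d\tau\le Cc_0\|\Delta\|^2 .
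$$
This proves (S.13).

Label the covariates so that $\|\vartheta_j\|$ is nonincreasing. Let $W=\{j:j>k\}$ and $U_j=\{j,\dots,p\}$. Let $l$ be the number of indices $j\le k$ with $\|\vartheta_j\|>\|\vartheta_W\|$. For $j\le l$, let $T_j$ be the sum of $w_A\|\beta_A\|$ over the $A$ with $\min A^c=j$. Summing (S.13) gives, for $j\le l+1$,
$$
\sum_{A:\,A^c\subseteq U_j}w_A\|\beta_A\|^2\le C\|\vartheta_{U_j}\|\Big(\|\beta_w\|+\sum_{i<j}T_i\Big). \tag{S.14}
$$
For $j\le l$, the left side is at least $\|\vartheta_j\|T_j$, and $\|\vartheta_{U_j}\|\le\sqrt{k+1}\,\|\vartheta_j\|$. By induction, $\sum_{j\le l}T_j\le C_k\|\beta_w\|$.

Next, $\|\vartheta_{U_{l+1}}\|\le\sqrt{k+1}\,\|\vartheta_W\|$. Use (S.14) with $j=l+1$ for the structures with $A^c\subseteq U_{l+1}$, and use $\|\vartheta_{W\setminus A}\|^2\le\|\vartheta_W\|\|\beta_A\|$ for the others. This gives
$$
\sum_{j\in W}(1-\pi_j)\|\vartheta_j\|^2=\sum_Aw_A\|\vartheta_{W\setminus A}\|^2\le C_k\|\vartheta_W\|\|\beta_w\|.
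$$
Also $\sum_{j\in W}\pi_j\|\vartheta_j\|^2\le M\|\pi\|\|\vartheta_W\|$. Adding the two bounds gives $\|\vartheta_W\|\le C_k\|\beta_w\|+M\|\pi\|$. Therefore
$$
\sum_Aw_A\|\beta_A\|\le\sum_{j\le l}T_j+C\|\vartheta_{U_{l+1}}\|\le C_{k,M}(\|\beta_w\|+\|\pi\|)\le C\mathcal D .
$$

**(c)** If $A\supseteq T$, then $\beta_A=0$. Let $q$ be the total weight of the other structures. Then $\sum_Aw_A\|\beta_A\|\le Cq\|\vartheta_F\|\le C\|\beta_w\|\le C\mathcal D$. ∎

### S5. Proof of Theorem 2

*Step 1: the design.* Use the linear terms $\sqrt{12}(x_j-1/2)$. Take $\psi_j$ orthonormal in $L_2[0,1]$ and orthogonal to the linear functions. Splines with equally spaced knots satisfy $\|g\|_\infty^2\le CJ\|g\|_2^2$, so $\|Z\|^2\le Cm$.

The combination of three consecutive interior B-splines with coefficients $(1,-2,1)$ is orthogonal to the linear functions and is supported on $d+2$ knot intervals. Let $q$ be the largest power of two not exceeding $\min\{p-1,(N+1)/(d+2)\}$, so that $q\asymp J$. Choose $q$ such combinations with disjoint supports, normalize them in $L_2$, and apply a normalized $q\times q$ Hadamard matrix. This gives orthonormal splines $g_1,\dots,g_q$ bounded by a constant $C_1\ge1$. We take them as the first $q$ elements of each $\psi_j$.

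With $\gamma=1/(2C_1^2)$, let $X$ have density
$$
\prod_{l=1}^q\{1+\gamma g_l(x_1)g_1(x_{l+1})\},\qquad x\in[0,1]^p .
$$
All marginals are uniform, and covariates $2,\dots,p$ are pairwise independent. Hence $\Sigma=E(ZZ^\top)$ is the identity, except for entries $\gamma$ linking $g_l(x_1)$ with $g_1(x_{l+1})$. These pairs are disjoint, so the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.

*Step 2: the family of laws.* Under $P^0$, let $Y$ be standard normal, with density $\varphi$, and independent of $X$. Let $\zeta^0\in V_\emptyset$ represent $\Phi^{-1}(\tau)$. The score at $\zeta^0$ is $\chi(Y)\otimes Z$, where
$$
\chi_1(y)=\Phi(y)-\tfrac12,\qquad\chi_2(y)=\int\varphi^2-\varphi(y).
$$
Both functions are bounded, Lipschitz and centered. By symmetry, the Hessian and score covariance under $P^0$ are
$$
H^0=\operatorname{diag}(h_1,h_2)\otimes\Sigma,\qquad\Omega^0=\operatorname{diag}(\omega_1,\omega_2)\otimes\Sigma,
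$$
with positive constants $h_k$ and $\omega_k$. Write $\langle x,x'\rangle_0=x^\top H^0x'$, and let $\Pi_A$ be the corresponding projection onto $V_A$.

We use the standard least favorable family obtained by tilting along the score. For $a=(a_1,a_2)\in V_{\{1\}}$, where $a_k$ is the part attached to $b_k$, define
$$
dP^a=\Big\{1+n^{-1/2}\sum_{k=1}^2\frac{h_k}{\omega_k}\chi_k(Y)Z^\top a_k\Big\}dP^0 .
$$
Let $a^0$ represent the function $J\sum_{l\le q}g_l(x_1)$, constant in $\tau$. Let $\mathcal P_n$ consist of the $P^a$ with $a$ in the cube $a^0+[-M,M]^{2(1+p+J)}\subset V_{\{1\}}$. The constant $M$ is chosen in Step 4. All orders below are uniform over the cube.

For large $n$ we have $\|a\|\le CJ^{3/2}$. Since $m\asymp J^2$, (C4) gives $\kappa\|a\|^2=O(J^4/\sqrt n)=o(1)$. The tilt and its derivative in $y$ are $O(\kappa\|a\|)=o(1)$. Thus $P^a$ is a probability law with the same design, and it satisfies (C1) and (C2). Under $P^a$,
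$$
\nabla R(\zeta^0)=-n^{-1/2}H^0a,\qquad\|H(\zeta^0+x/\sqrt n)-H^0\|\le C\kappa(\|a\|+\|x\|).
$$
On any ball of radius $O(J^{3/2})$ about the origin, the gradient of $x\mapsto nR(\zeta^0+x/\sqrt n)$ is therefore $H^0(x-a)+o(1)$. By convexity,
$$
\sqrt n(\zeta_A-\zeta^0)=\Pi_Aa+o(1)\qquad\text{for all }A. \tag{S.15}
$$

The Hessians in (C3) are thus $H^0+o(1)$. For unit $v$, $E[v^\top\{s_1(\zeta^*)-s_1(\zeta^0)\}]^2\le C\kappa\|a\|$, so $\Omega=\Omega^0+o(1)$. This verifies (C3). By (S.15), $\sqrt n\|\theta_{F\setminus\{1\}}\|=o(1)$ and $\sum_j\|\theta_j\|_\infty\le C\sqrt{pJ}\,\|\theta\|=o(1)$. Proposition 2(b), with one large component, gives $\Gamma_n\le C$.

*Step 3: the oracle.* By Lemma 2 and (S.15),
$$
\sqrt n(\hat\zeta_A-\zeta^*)=(\Pi_A-I)a+H^{-1/2}P_AG+o_p(\sqrt J),
$$
and the middle term is $O_p(J)$. For $A=\{1\}$ the first term vanishes. The middle term is then Gaussian on a space of dimension $O(J)$, with covariance $\operatorname{diag}(\omega_k/h_k^2)\otimes I+o(1)$. Hence it equals $W+o_p(\sqrt J)$, where $W\in V_{\{1\}}$ is centered Gaussian with covariance exactly $\operatorname{diag}(\omega_k/h_k^2)\otimes I$. By the law of large numbers,
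$$
\|W\|_0^2=L_n+o_p(J),\qquad L_n=(1+p+J)\Big(\frac{\omega_1}{h_1}+\frac{\omega_2}{h_2}\Big)\asymp J .
$$

Let $W_l$ be the coordinate of $W$ on $b_1(\tau)g_l(x_1)$. Define
$$
A^\circ=\{l+1:l\le q,\ W_l<0\},\qquad t=\gamma^2E\max(-W_1,0).
$$
The vector $z=(\Pi_{A^\circ}-I)a^0/J$ represents $\gamma\sum_{W_l<0}g_1(x_{l+1})-\sum_{l\le q}g_l(x_1)$. Thus $\|z\|_0^2\le h_1q$, and
$$
\langle W,z\rangle_0=h_1\Big(\gamma^2\sum_{W_l<0}W_l-\sum_{l\le q}W_l\Big)=-h_1tq+o_p(J).
$$
Give weight $t/J$ to $A^\circ$ and the rest to $\{1\}$. Then $\sqrt n(\hat\zeta_w-\zeta^*)=W+tz+o_p(\sqrt J)$, and
$$
\|W+tz\|_0^2\le L_n-h_1t^2q+o_p(J).
$$
By (S.3), there is $c_*\in(0,1/3)$, not depending on $M$, such that
$$
2n\inf_w\mathcal E_n(w)\le(1-3c_*)L_n\qquad\text{w.p.a.1}. \tag{S.16}
$$

*Step 4: arbitrary estimators.* Given $\tilde\zeta$, let $\tilde a$ be the $\|\cdot\|_0$-projection of $\sqrt n(\tilde\zeta-\zeta^0)$ onto the cube. Give the coordinates of $a-a^0$ independent priors as in (F4). The Fisher information of the sample for a coordinate of $a_k$ is $\{1+o(1)\}h_k^2/\omega_k$. Apply (F4) to each coordinate, conditionally on the others. For a large fixed $M$ and all large $n$, the Bayes risk satisfies
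$$
E\|\tilde a-a\|_0^2\ge(1+p+J)\sum_{k=1}^2\frac{h_k}{\{1+o(1)\}h_k^2/\omega_k+C/M^2}\ge(1-c_*)L_n .
$$

Let $\mathcal B$ be the event $2n\{R(\tilde\zeta)-R(\zeta^*)\}\ge(1-2c_*)L_n$. Off $\mathcal B$, (S.3) and (S.15) give $\|\tilde a-a\|_0^2\le\{1-2c_*+o(1)\}L_n$. On $\mathcal B$ we still have $\|\tilde a-a\|_0^2\le CM^2L_n$. Hence the prior average of $P^a(\mathcal B)$ is at least $c_*/(CM^2)-o(1)$, uniformly in $\tilde\zeta$. Since $(1-2c_*)/(1-3c_*)\ge1+c_*$, combining this with (S.16) proves the theorem. ∎

### S6. Proof of Proposition 3

Take $c_1\le1$, so that Lemma 5 applies. As $p$ is fixed, $\|G\|^2\le CJ$ w.p.a.1. For small $c_1$, w.p.a.1 and for every $A$,
$$
y^\top Q_Ay\le2\|G\|^2+2\|\nu\|^2\le CJ+Cc_1J\log n\le\tfrac14J\log n .
$$
Also $Q_\emptyset=0$ and $\lambda_n(\phi_w-\phi_\emptyset)\ge\frac12J\log n\,\|\pi\|_1$. By (S.5), $n$ times criterion (2.1) exceeds its value at the linear model by at least $(\frac14J\log n-\delta\sqrt J)\|\pi\|_1$. Hence $\tilde w_\emptyset=1$ w.p.a.1.

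The nonlinear blocks of $\hat\zeta_\emptyset$ vanish, so $\|\hat u_\emptyset\|^2\ge cn\|\theta\|^2\ge cJ\log n$. On the other hand, Lemma 2 gives $\|\hat u_F\|^2\le CJ$ w.p.a.1. Both points are near, and (S.3) completes the proof. ∎
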